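# Learning Graph Structure with Random Feature Coefficients and Arbitrarily Strong Interactions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multivariate Bernoulli model, the interactions among $K$ binary responses are functions of a feature vector $X$. Without features, strong interactions obstruct graph learning in two ways. The irrepresentable condition of the Structure Lasso (SLasso) can fail, and every method can require exponentially many observations. We ask whether features can remove these obstacles.

They can, under the following assumptions. The responses are coded as $\pm1$. Each interaction is linear in $p$ i.i.d. symmetric sub-Gaussian features, one of which may be replaced by an intercept. The coefficient vectors are independent, centered, isotropic Gaussians with arbitrary scales.

Our bounds depend on the scales only through a signal $\eta$, which does not decrease when all interactions are scaled up. For interactions of order at most $r$, the SLasso recovers the graph with $p$ and the sample size $n$ polynomial in $K$, $3^r$ and $1/\eta$. For hierarchical models with polynomially many terms, a greedy search on cross moments recovers every interaction once $p\gtrsim\eta^{-2}\log K$ and $n\gtrsim\eta^{-2}\sqrt{p\log K}$. For Gaussian features this sample size has the optimal order. The main tool is an approximate Stein identity whose error does not depend on the number or the strength of the interactions.

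## 1 Overview

An undirected graph on $\Omega=\{1,\dots,K\}$ records the conditional independence relations among the responses $Y_1,\dots,Y_K$. The multivariate Bernoulli (MVB) model lets interactions of every order vary with features $X$. Ding et al. (2011) [1] and Ding (2012) [2] proposed to learn its graph by the SLasso, a likelihood penalized on overlapping groups of interactions. The consistency theorems in [2] rest on an irrepresentable condition, and they leave open how the features affect that condition.

Cheng et al. (2014) [3] proved selection consistency for Ising models with covariates, assuming incoherence and eigenvalue bounds. In their simulations, which use Gaussian features and random symmetric coefficients, selection improves and then levels off as the coefficients grow. Zhao et al. (2024) [4] applied hierarchical group penalties to general categorical responses.

Without features, growing coefficients are harmful. Bento and Montanari (2009) [5] showed that $l_1$-penalized logistic regression fails on several families of graphs when the couplings are strong. Klivans and Meka (2017) [6] need no incoherence, but their sample size is exponential in the total interaction strength at a node. By Santhanam and Wainwright (2012) [7], this is unavoidable in the worst case. For random Gaussian couplings at inverse temperature $\beta$, the bound of Chandrasekaran and Klivans (2024) [8] contains the factor $\exp(O(\beta^2+\beta\sqrt{\log K}))$.

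We show that random feature coefficients change this picture. Under assumptions (A1) and (A2) below, the cross moment $E[X\prod_{k\in\nu}Y_k]$ is nearly zero unless $\nu$ is itself an interaction. Indirect dependence contributes only order $p^{-1/2}$ to it, however large the graph and however strong the interactions. This has two consequences.

* With polynomially many features, the SLasso in the $\pm1$ coding recovers the graph, with no assumed irrepresentable or eigenvalue condition (Theorem 4.4).
* A greedy search needs far fewer features (Theorem 4.6). Suppose the model is hierarchical, each node lies in at most $D$ terms, and all terms have a common scale $\theta\ge D^{-1/2}$. Then $p$ of order $D\log(KD)$ and $n$ of order $D^{3/2}\log(KD)$ suffice for every such $\theta$.

We know of no earlier guarantee for this model that is uniform in the interaction strength. Theorem 4.5 gives lower bounds on $n$ and $p$.

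Several ideas are borrowed. Sign changes were used to eliminate Hermite coefficients of spin glass correlations by Chatterjee (2023) [9] and Chen et al. (2024) [10], and Lemma 2.2 is that argument. Lemma 2.3 is related to the lower bounds for bounded degree spin glasses in Chatterjee (2009) [11]. Those works average over independent couplings. Here one coefficient matrix is shared by all observations, so the couplings vary in only $p$ dimensions. Lemma 2.4 bridges this gap. It extends the observation of Brillinger (1982) [12] that $E[XY]$ is parallel to the coefficient vector of a Gaussian single index model. Obozinski et al. (2011) [13] showed that orthogonal coefficients help the group lasso in linear regression.

Section 2 relates the cross moments to the graph. Section 3 describes the estimators, Section 4 gives the consistency results, and Section 5 concludes. The longer proofs are in Appendix A.

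**Table 1.1 Notations**

| Symbol | Description |
|---|---|
| $\wp(\Omega)$ | Nonempty subsets of $\Omega$, called patterns |
| $y^\omega$ | $\prod_{k\in\omega}y_k$ |
| $T_v$ | $\{\omega:\omega\supseteq v\}$ |
| $\mathcal P$ | Patterns with non-zero true coefficients |
| $\mathcal A$ | Cover of $\mathcal P$: all patterns contained in a member of $\mathcal P$ |
| $\lVert\cdot\rVert$ | Euclidean norm; operator norm for a matrix |
| $C$ | Constant depending only on $\kappa$ in (A1); may change from line to line |

## 2 Multivariate Bernoulli Distribution with Random Coefficients

### 2.1 Formulation

For $f=(f^\omega)_{\omega\in\wp(\Omega)}$ and $y\in\{-1,1\}^K$, let
$$P_f(y)=\exp\Big\{\sum_\omega f^\omega y^\omega-b(f)\Big\},\qquad \mu^\nu(f)=E_fY^\nu=\frac{\partial b}{\partial f^\nu}.$$
Given $X=x\in\mathbb R^p$, the response has law $P_{cx}$, where $(cx)^\omega=\langle c^\omega,x\rangle$. Nodes $k,l$ are adjacent if and only if $\{k,l\}\in\mathcal A$.

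This is the spectral parameterization of Buchmann et al. (2012) [14], whereas [2] codes the responses as $0/1$. Each coefficient in one coding is a linear combination of the coefficients of its supersets in the other. Hence a group $T_v$ vanishes in both codings or in neither, and the cover and the graph are the same.

We make two assumptions.

**(A1)** The coordinates of $X$ are i.i.d. and symmetric, with variance one and sub-Gaussian norm at most $\kappa$, except that $X_1$ may be the constant $1$.

**(A2)** $c^\omega=\theta_\omega u_\omega$, where the $\theta_\omega\ge0$ are fixed and the $u_\omega$ are independent $N(0,I_p/p)$ vectors, independent of the features.

Thus $\mathcal P=\{\omega:\theta_\omega>0\}$. The matrix $U$ with rows $u_\omega$ is drawn once and is not observed. Given $U$, the observations $(X(i),Y(i))$, $i\le n$, are i.i.d. Probabilities refer to $U$ and the sample together.

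**Definition 2.1.** Let $\Lambda_k=(\sum_{\omega\ni k}\theta_\omega^2)^{1/2}$. The model has *signal at least* $\eta\in(0,1]$ if
$$\frac{\theta_\omega}{1+2\min_{k\in\omega}\Lambda_k}\ge\eta\qquad\text{for all }\omega\in\mathcal P.$$

For example, if all non-zero scales equal $\theta\ge D^{-1/2}$ and each node lies in at most $D$ members of $\mathcal P$, the signal is at least $1/(3\sqrt D)$.

### 2.2 Relations between Cross Moments and the Graph

Let $G=UX$ and $\sigma=\|X\|/\sqrt p$. When both $U$ and $X$ are random, $G$ has the law of $\sigma g$, with $g$ standard Gaussian and independent of $\sigma$. For a fixed vector $a=(a_\omega)$, write $aG=(a_\omega G_\omega)$ and
$$m_\nu(a)=E[G_\nu\,\mu^\nu(aG)].$$

**Lemma 2.2.** For every $s\ge0$, $E\mu^\nu(sag)=0$. For $\omega\ne\nu$, $E[G_\omega\mu^\nu(aG)]=0$. If $a_\nu=0$, then $m_\nu(a)=0$.

*Proof.* For $\tau\in\{-1,1\}^K$ put $(\tau f)^\omega=\tau^\omega f^\omega$. The substitution $y_k\mapsto\tau_ky_k$ gives
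$$\mu^\nu(\tau f)=\tau^\nu\mu^\nu(f).\tag{2.1}$$
The laws of $g$ and $G$ are invariant under sign changes of coordinates. For the first claim, let $\tau$ flip one node of $\nu$. For the second, let it flip one node of the symmetric difference of $\omega$ and $\nu$. For the third, change the sign of $G_\nu$ alone. ∎

**Lemma 2.3.** Under (A1), if $p\ge C$ and $k\in\nu$, then $m_\nu(\theta)\ge\theta_\nu/(1+2\Lambda_k)$.

*Proof.* See Appendix A.1.

These two lemmas average over $U$. The next one passes to a single realization of $U$. It places no restriction on the number of rows and requires no smoothness.

**Lemma 2.4.** Assume (A1). Let $U$ be an $N\times p$ matrix of independent $N(0,1/p)$ entries, independent of $X$, and let $G=UX$. Let $\phi:\mathbb R^N\to[-1,1]$ be measurable, with $E\phi(sg)=0$ for all $s\ge0$. For $t\ge1$, with probability at least $1-e^{-t}$ over $U$,
$$\big\|E_X[X\phi(UX)]-U^TE[G\phi(G)]\big\|\le C\sqrt{t/p}.$$

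*Proof.* See Appendix A.2.

**Theorem 2.5.** Assume (A1) and (A2), and fix $a$, $\nu$ and $t\ge1$. With probability at least $1-e^{-t}$,
$$\big\|E_X[X\mu^\nu(aUX)]-m_\nu(a)u_\nu\big\|\le C\sqrt{t/p}.\tag{2.2}$$
In particular, (2.2) with $a=\theta$ approximates $z^\nu=E[XY^\nu\mid U]$ by $m_\nu(\theta)u_\nu$. Here $m_\nu(\theta)=0$ for $\nu\notin\mathcal P$. If $p\ge C$ and the signal is at least $\eta$, then $m_\nu(\theta)\ge\eta$ for $\nu\in\mathcal P$.

*Proof.* Apply Lemma 2.4 to $\phi(G)=\mu^\nu(aG)$. By Lemma 2.2, only the $\nu$-th coordinate of $E[G\phi(G)]$ can be non-zero. The last two claims follow from Lemmas 2.2 and 2.3. ∎

## 3 Structure Lasso and Greedy Search for Graph Learning

### 3.1 Structure Penalty

The SLasso minimizes $I_\lambda(c)=L(c)+\lambda J(c)$ over the complete model, where
$$L(c)=-\frac1n\sum_i\log P_{cX(i)}(Y(i)),\qquad J(c)=\sum_{v\in\wp(\Omega)}w_v\|c^{T_v}\|,\qquad w_v=2^{|v|}.$$
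These are the weights $1/|T_v|$ of [2], with a factor $2^{-K}$ absorbed into $\lambda$. The penalty is a norm, is nondecreasing in each $\|c^\omega\|$, and satisfies $J(c)\ge\sum_\omega w_\omega\|c^\omega\|$. We also apply $J$ to vectors with scalar entries.

The gradient of the loss is $\nabla_\nu L(c)=\hat z^\nu(c)-\bar z^\nu$, where
$$\hat z^\nu(c)=\frac1n\sum_iX(i)\mu^\nu(cX(i)),\qquad\bar z^\nu=\frac1n\sum_iX(i)Y^\nu(i).$$

### 3.2 Greedy Search on Cross Moments

Call $\mathcal P$ *hierarchical* if it contains every subset of size at least two of each of its members. We keep the search order of [2, Section 3.3], but replace each likelihood fit by a test. Compute $\bar z_1^\nu$ and $\bar z_2^\nu$ on the two halves of the sample, and put $S^\nu=\langle\bar z_1^\nu,\bar z_2^\nu\rangle$.

1. Retain all main effects.
2. For $j=2,3,\dots$, examine each pattern $\nu$ of size $j$ whose subsets of size $j-1$ were all retained. Retain $\nu$ if $S^\nu>\eta^2/4$.
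3. Stop when no pattern is retained at the current size.

The search never evaluates the normalization factor $b$.

## 4 Consistency Results

We will use two standard sub-Gaussian bounds (Vershynin (2018) [15]), always conditionally on $U$. Let $(X(i),h_i)$ be i.i.d. with $|h_i|\le1$, and let $e=n^{-1}\sum_iX(i)h_i-E[Xh]$. Since $|\langle v,Xh\rangle|\le|\langle v,X\rangle|$, for fixed $v$ and $t\ge1$ each of
$$|\langle v,e\rangle|\le C\|v\|\sqrt{t/n},\qquad\|e\|\le C\sqrt{(p+t)/n}\tag{4.1}$$
holds with probability at least $1-e^{-t}$. Throughout, $0<\delta<1/2$.

### 4.1 Consistency of the SLasso

We first examine the condition of [2]. At the true parameter, define
$$H_{\nu\omega}=E[\operatorname{Cov}(Y^\nu,Y^\omega\mid X)XX^T],\qquad\gamma^\omega=c^\omega\sum_{\emptyset\ne v\subseteq\omega}\frac{w_v}{\|c^{T_v}\|},\qquad\xi=H_{\mathcal A^c\mathcal A}H_{\mathcal{AA}}^{-1}\gamma^{\mathcal A}.$$
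The necessary condition in [2, Theorem 4.4] is that $\xi$ has norm at most one in the dual of $\sum_{v\notin\mathcal A}w_v\|c^{T_v}\|$.

**Example 4.1.** Take $K=3$ and no features, with $f^{12}=f^{23}=\beta>0$ and all other terms zero. Then $\gamma^{12}=\gamma^{23}=6+\sqrt2$. The variables $Y^{12},Y^{23}$ are independent with mean $\tanh\beta$, and their product is $Y^{13}$. All three are uncorrelated with the main effects. Hence $\xi^{13}=2(6+\sqrt2)\tanh\beta$. This exceeds $w_{13}=4$ once $\tanh\beta\ge1/3$, so the condition fails on a path with three nodes.

**Proposition 4.2.** Let $X\sim N(0,I_p)$, and let the non-zero $c^\omega$ be fixed and mutually orthogonal. Then $\xi=0$, for all $\mathcal P$, all coefficient lengths and all positive weights.

*Proof.* Let $R_\tau$ be the symmetric orthogonal map that multiplies each non-zero $c^\omega$ by $\tau^\omega$ and fixes their orthogonal complement. Then $cR_\tau x=\tau(cx)$. Replacing $X$ by $R_\tau X$ gives
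$$H_{\nu\omega}=\tau^\nu\tau^\omega R_\tau H_{\nu\omega}R_\tau.$$
So $H$ commutes with the block diagonal map whose blocks are $\tau^\omega R_\tau$. This map fixes $\gamma$, and therefore $\xi^\nu=\tau^\nu R_\tau\xi^\nu$. For $\nu\notin\mathcal P$, the average of $\tau^\nu R_\tau$ over $\tau$ is zero. ∎

Random coefficient vectors are only nearly orthogonal, and $H$ can degenerate as the scales grow. We therefore avoid inverting $H$. The next lemma shows directly that a fitted model produces almost no cross moment at a pattern it omits.

For the rest of this subsection, assume (A1), (A2) and signal at least $\eta$. Let $\mathcal P\ne\emptyset$ have largest order $r$, and suppose
$$0<\lambda\le\frac{\eta}{2\cdot3^r},\qquad p\ge\frac{CK^2}{\lambda^6}\log\frac{K|\mathcal A|}\delta,\qquad n\ge\frac{CK^2}{\lambda^6}\,p.\tag{4.2}$$

**Lemma 4.3.** With probability at least $1-\delta$, both of the following hold.

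1. $\|\bar z^\nu\|\le\lambda w_\nu/4$ for all $\nu\notin\mathcal P$, and $\|\bar z^\omega\|\ge7\eta/8$ for all $\omega\in\mathcal P$.
2. Let $B=\mathcal A$, or $B=\mathcal A\setminus\{\omega\}$ for any $\omega\in\mathcal P$. Every minimizer $\hat c$ of $I_\lambda$ among vectors supported on $B$ satisfies $\|\hat z^\nu(\hat c)\|\le\lambda w_\nu/4$ for all $\nu\notin B$.

*Proof.* See Appendix A.3.

**Theorem 4.4. Sufficient condition for the SLasso.** Under (A1), (A2), signal at least $\eta$ and (4.2), with probability at least $1-\delta$ the support $\hat{\mathcal P}$ of every SLasso solution satisfies
$$\mathcal P\subseteq\hat{\mathcal P}\subseteq\mathcal A.$$
In particular, the cover and the graph are recovered exactly.

*Proof.* We work on the event of Lemma 4.3 and use a witness argument, as in [2, Theorem 4.6]. Let $\hat c$ minimize $I_\lambda$ on $\mathcal A$. Then $\|\nabla_\nu L(\hat c)\|\le\lambda w_\nu/2$ for $\nu\notin\mathcal A$.

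For any $c$, let $c_{\mathcal A}$ be its restriction to $\mathcal A$, padded with zeros. Since $T_v$ is disjoint from $\mathcal A$ when $v\notin\mathcal A$,
$$J(c)\ge J(c_{\mathcal A})+\sum_{\nu\notin\mathcal A}w_\nu\|c^\nu\|.$$
Restricted optimality gives $\langle\nabla L(\hat c),c_{\mathcal A}-\hat c\rangle+\lambda J(c_{\mathcal A})\ge\lambda J(\hat c)$. By convexity of $L$,
$$I_\lambda(c)\ge I_\lambda(\hat c)+\frac\lambda2\sum_{\nu\notin\mathcal A}w_\nu\|c^\nu\|.$$
So every solution is supported on $\mathcal A$.

Now suppose a solution $\hat c$ has $\hat c^\omega=0$ for some $\omega\in\mathcal P$. It then also minimizes $I_\lambda$ on $\mathcal A\setminus\{\omega\}$, so $\|\hat z^\omega(\hat c)\|\le\lambda2^r/4$. Optimality in the block $\omega$ gives
$$\|\nabla_\omega L(\hat c)\|\le\lambda\sum_{\emptyset\ne v\subseteq\omega}w_v\le\lambda3^r.$$
Hence $\|\bar z^\omega\|\le\frac54\lambda3^r\le5\eta/8$, which contradicts Lemma 4.3. ∎

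### 4.2 Sparsistency of the Greedy Search

**Theorem 4.5. Necessary conditions.** Let $X\sim N(0,I_p)$ and $0<\eta\le1/4$. Suppose that either

* (a) $K$ exceeds an absolute constant, $p\ge\log K$ and $n\le\frac18\eta^{-2}\sqrt{p\log K}$; or
* (b) $K$ is even and $K>2(n+1)^{6p}$.

Then every estimator of the graph fails with probability at least $1/3$ on some hierarchical pairwise model that satisfies (A2) and has signal at least $\eta$.

*Proof.* See Appendix A.4.

**Theorem 4.6. Sufficient condition for the greedy search.** Assume (A1), (A2) and signal at least $\eta$. Let $\mathcal P$ be hierarchical, of any order, and put $M=K(K+|\mathcal P|)$. If
$$p\ge C\eta^{-2}\log(M/\delta),\qquad n\ge C\eta^{-2}\sqrt{p\log(M/\delta)},$$
then with probability at least $1-\delta$ the search evaluates at most $M$ statistics, and the patterns of size at least two that it retains are exactly those in $\mathcal P$.

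If $\mathcal P$ is not hierarchical but has order at most $r$, testing all patterns of sizes $2,\dots,r$ gives the same conclusion with $M=K^r$.

*Proof.* Fix $\nu$ and let $t=\log(6M/\delta)$. Write $z=z^\nu$ and $e_j=\bar z_j^\nu-z$, so that
$$S^\nu=\|z\|^2+\langle z,e_1+e_2\rangle+\langle e_1,e_2\rangle.$$
Outside an event of probability $2e^{-t}$, we have $\|u_\nu\|\ge0.9$ and, by Theorem 2.5, $\|z-m_\nu(\theta)u_\nu\|\le0.1\eta$. Thus $\|z\|\le0.1\eta$ if $\nu\notin\mathcal P$, and $\|z\|\ge0.8\eta$ if $\nu\in\mathcal P$.

Apply (4.1) to $\langle z,e_1\rangle$, $\langle z,e_2\rangle$ and $\|e_1\|$, and then to $\langle e_1,e_2\rangle$ conditionally on $e_1$. Since $p\ge t$, outside an event of probability $4e^{-t}$,
$$\big|S^\nu-\|z\|^2\big|\le C\|z\|\sqrt{t/n}+C\sqrt{pt}/n\le0.1\eta\|z\|+0.1\eta^2.$$
So $S^\nu\le0.12\eta^2$ in the first case and $S^\nu\ge0.46\eta^2$ in the second. The test of $\nu$ is therefore wrong with probability at most $\delta/M$.

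Consider the patterns obtained by adding one node to a singleton or to a member of $\mathcal P$. This is a fixed collection of at most $M$ patterns. With probability at least $1-\delta$, all their tests are correct. By induction on the size, the search then examines only these patterns, and by the hierarchy it reaches every interaction in $\mathcal P$. The last statement follows from the same union bound. ∎

For Gaussian features, fixed $\delta$ and $|\mathcal P|$ polynomial in $K$, Theorem 4.5(a) shows that this sample size has the optimal order. By part (b), any guarantee that is uniform in the scales and uses polylogarithmically many observations needs $p\gtrsim\log K/\log\log K$. For constant $\eta$, this is within a factor $\log\log K$ of Theorem 4.6.

## 5 Concluding Remarks

Features enlarge the MVB model, but with random coefficients they make its graph easier to learn. Each interaction varies along its own direction in feature space, and this direction appears in its own cross moment. The contributions of indirect paths nearly cancel by sign symmetry.

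The results use centered isotropic coefficients in the $\pm1$ coding. They do not cover intercepts that dominate the slopes, the penalty in the $0/1$ coding, or non-parametric interactions. We have proved that logarithmically many features suffice for the greedy search at constant signal. Whether they suffice for the SLasso itself remains open.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 2.3

We use the Gaussian $L^1$ Poincaré inequality (Pisier (1986) [16]): for smooth Lipschitz $F$ and standard Gaussian $g$,
$$E|F(g)-EF(g)|\le\sqrt{\pi/2}\;E\|\nabla F(g)\|.$$
Fix $\sigma$. Put $F(g)=\mu^\nu(\sigma\theta g)$ and $V(\sigma)=E[1-F^2]$. Gaussian integration by parts gives $m_\nu(\theta)=\theta_\nu E[\sigma^2V(\sigma)]$.

Because $Y^\nu$ takes the values $\pm1$,
$$\operatorname{Cov}_f(Y^\nu,Y^\omega)=\operatorname{Var}_f(Y^\nu)\cdot\tfrac12\big(E_f[Y^\omega\mid Y^\nu=1]-E_f[Y^\omega\mid Y^\nu=-1]\big).$$
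Hence $|\partial F/\partial g_\omega|\le\sigma\theta_\omega(1-F^2)$.

By (2.1), $F$ is odd in the block $(g_\omega)_{\omega\ni k}$, so it has mean zero given the other coordinates. Applying the Poincaré inequality in this block alone gives
$$1-V(\sigma)=EF^2\le E|F|\le\sqrt{\pi/2}\,\sigma\Lambda_kV(\sigma).$$
Thus $V(\sigma)\ge(1+\sqrt{\pi/2}\,\sigma\Lambda_k)^{-1}$. Since $E\sigma^2=1$, Jensen's inequality for the law weighted by $\sigma^2$ yields
$$m_\nu(\theta)\ge\frac{\theta_\nu}{1+\sqrt{\pi/2}\,\Lambda_kE\sigma^3}.$$
Finally, $E\sigma^3\le(E\sigma^4)^{1/2}\le(1+C/p)^{1/2}\le\sqrt2$, and $\sqrt\pi<2$. ∎

### A.2 Proof of Lemma 2.4

Write $z=E_X[X\phi(UX)]$ and $m=E[G\phi(G)]$. By Markov's inequality with $q=2t$, it suffices to prove
$$\big(E\|z-U^Tm\|^q\big)^{1/q}\le C\sqrt{q/p}\qquad(q\ge2).\tag{A.1}$$
Since $EXX^T=I$, Bessel's inequality gives
$$\|E[X\psi(X)]\|^2\le E\psi(X)^2,\tag{A.2}$$
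and the same holds for subvectors of $X$. Likewise $h(s)=E[g\phi(sg)]$ has norm at most one. So $m=E[\sigma h(\sigma)]$ and $z$ have norm at most one, which proves (A.1) for $p<4$. Assume $p\ge4$.

**Step 1: the second moment.** Points with $X=0$ contribute nothing and are omitted. For $x\ne0$, the vector $g_x=\sqrt p\,Ux/\|x\|$ is standard Gaussian. Expand $\phi(sg)=\sum_{k\ge1}\phi_{s,k}(g)$ by Hermite degree. Then $\sum_k\|\phi_{s,k}\|_{L^2}^2\le1$, and
$$z=\sum_{k\ge1}z_k,\qquad z_k=E_X[X\phi_{\sigma,k}(g_X)].$$
Let $\tilde X$ be an independent copy of $X$, and let $\rho$ be the cosine of the angle between them. By the Hermite covariance formula, the $z_k$ are orthogonal in $L^2$, and
$$E\|z_k\|^2=E\big[\langle X,\tilde X\rangle\rho^k\langle\phi_{\sigma,k},\phi_{\tilde\sigma,k}\rangle_{L^2}\big].$$

By Bernstein's inequality, $\sigma^2,\tilde\sigma^2\ge1/2$ outside an event of probability $Ce^{-p/C}$. Also $E\langle X,\tilde X\rangle^2=p$ and $E\langle X,\tilde X\rangle^4\le Cp^2$. Using Cauchy–Schwarz on the exceptional event, we obtain
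$$E\rho^2\le C/p,\qquad\sum_{k\ge3}E\|z_k\|^2\le E\frac{\langle X,\tilde X\rangle^4}{\|X\|^3\|\tilde X\|^3}\le C/p.$$

For $k=2$, write $\langle X,\tilde X\rangle=\iota+S$, where $\iota=1$ if there is an intercept and $\iota=0$ otherwise. Negating the random coordinates of $\tilde X$ negates $S$ and preserves $\tilde\sigma$. The average of $(\iota\pm S)^3$ is $\iota^3+3\iota S^2$. It lies between zero and three times the average of $(\iota\pm S)^2$. Hence $E\|z_2\|^2\le3E\rho^2\le C/p$.

For $k=1$, we have $\phi_{s,1}(g)=\langle h(s),g\rangle$. By symmetry of the coordinates, the $j$-th entry of $z_1$ is $\langle U_{\cdot j},m^{(j)}\rangle$, where
$$m^{(j)}=E[X_j^2h(\sigma)/\sigma],\qquad\frac1p\sum_jm^{(j)}=m.$$
Without an intercept, all $m^{(j)}$ equal $m$. With an intercept, $\sigma\ge p^{-1/2}$, so $\|m^{(1)}\|\le E\sigma^{-1}\le C$. For $j\ge2$ we then have $m^{(j)}-m=(m-m^{(1)})/(p-1)$. In both cases,
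$$E\|z_1-U^Tm\|^2=\frac1p\sum_j\|m^{(j)}-m\|^2\le C/p.$$
Adding the three contributions gives
$$E\|z-U^Tm\|^2\le C/p.\tag{A.3}$$

**Step 2: averaging over half of the features.** Let $X''$ consist of $d=\lfloor(p-1)/2\rfloor\ge p/4$ coordinates other than the intercept, and let $X'$ be the rest. Split $U=(U',U'')$ and $z=(z',z'')$ accordingly. For $v\in\mathbb R^N$, put
$$\bar\phi(v)=E\phi(v+U''X''),\qquad\Delta(v)=E_{X''}\phi(v+U''X'')-\bar\phi(v).$$

We use the Gaussian form of the geometric Brascamp–Lieb inequality (Barthe (1998) [17]). If orthogonal projections satisfy $\sum_j\alpha_j\Pi_j=I$ with $\alpha_j>0$, then for measurable $F_j\ge0$,
$$E\prod_jF_j(\Pi_jg)^{\alpha_j}\le\prod_j\big(EF_j(\Pi_jg)\big)^{\alpha_j}.$$

Fix $x\in\mathbb R^d\setminus\{0\}$. Let $x_1,\dots,x_Q$ be its images under all signed permutations, counted with multiplicity. Then $(d/Q)\sum_jx_jx_j^T/\|x\|^2=I_d$. So the inequality applies on $\mathbb R^{N\times d}$ to the projections $V\mapsto Vx_jx_j^T/\|x\|^2$, with $\alpha_j=d/Q$.

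Let $Z_j$ be $\phi(v+U''x_j)$ minus its mean. The inequality and Hoeffding's lemma give, for real $s$,
$$E\exp\Big(\frac sQ\sum_jZ_j\Big)\le\prod_j\big(Ee^{sZ_j/d}\big)^{d/Q}\le e^{s^2/(2d)}.$$
This is trivially true for $x=0$ as well. The law of $X''$ is invariant under signed permutations, so $\Delta(v)$ is the average of $Q^{-1}\sum_jZ_j$ over $x$ drawn from that law. By Jensen's inequality, $Ee^{s\Delta(v)}\le e^{s^2/(2d)}$.

Now let $z_*=E_{U''}z'=E_{X'}[X'\bar\phi(U'X')]$. By (A.2), $\|z'-z_*\|^2\le E_{X'}\Delta(U'X')^2$. Since $U'X'$ is independent of $U''$,
$$E\|z'-z_*\|^q\le E|\Delta(U'X')|^q\le\big(C\sqrt{q/p}\big)^q.\tag{A.4}$$

**Step 3: the remaining half.** Write $\bar\phi=\bar\phi_0+\bar\phi_1$, where $\bar\phi_1$ is the contribution of the event $\|X''\|^2\ge d/2$. Then $|\bar\phi_0|\le Ce^{-p/C}$.

The function $v\mapsto E\phi(v+sg)$ has gradient $s^{-1}E[g\phi(v+sg)]$, of norm at most $1/s$. In $\bar\phi_1$ we have $s^2\ge1/8$, so $\bar\phi_1$ is $3$-Lipschitz. By (A.2), the map $U'\mapsto E_{X'}[X'\bar\phi_1(U'X')]$ is $3$-Lipschitz in the Frobenius norm.

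Consequently $R=\|z_*-U'^Tm\|$ is within $Ce^{-p/C}$ of a $4$-Lipschitz function of $U'$. By (A.3) and Jensen's inequality, $ER\le C/\sqrt p$. Gaussian concentration gives $(ER^q)^{1/q}\le C\sqrt{q/p}$.

Together with (A.4), this proves (A.1) on the coordinates of $X'$. Two disjoint choices of $X''$ have complements that cover all coordinates, and (A.1) follows. ∎

### A.3 Proof of Lemma 4.3

Let $\epsilon=\lambda^3/(C_1K)$, where $C_1\ge8$ is chosen below.

**A deterministic comparison problem.** For each of the $|\mathcal P|+1$ sets $B$, minimize
$$Eb(aG)-\sum_\omega a_\omega m_\omega(\theta)+\lambda J(a)$$
over real vectors $a$ supported on $B$. The first two terms equal $E[-\log P_{aG}(Y)]$ with $Y\sim P_{\theta G}$. This is nonnegative and equals $K\log2$ at $a=0$. So a minimizer $a=a_B$ exists, is nonrandom, and satisfies $J(a)\le K/\lambda$.

Optimality provides $\zeta\in\mathbb R^B$ such that, for $\omega\in B$ and all $a'$ supported on $B$,
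$$m_\omega(a)-m_\omega(\theta)=-\lambda\zeta_\omega,\qquad\langle\zeta,a\rangle=J(a),\qquad\langle\zeta,a'\rangle\le J(a').\tag{A.5}$$
Put $\tilde c^\omega=a_\omega u_\omega$.

**The good event.** Let $\ell=\log(24K|\mathcal A|/\delta)$. Apply (2.2) and the second bound in (4.1) with $t=\ell|\nu|$. Since $\sqrt{|\nu|}\le w_\nu$, (4.2) gives, for all $\nu$ and all $B$,
$$\|\bar z^\nu-m_\nu(\theta)u_\nu\|\le\epsilon w_\nu,\qquad\|\hat z^\nu(\tilde c)-m_\nu(a)u_\nu\|\le\epsilon w_\nu.\tag{A.6}$$
As $\sum_\nu e^{-\ell|\nu|}\le2Ke^{-\ell}$, the total failure probability is at most $4(|\mathcal P|+2)Ke^{-\ell}\le\delta/2$.

By (4.2) and standard bounds [15], outside a further event of probability $\delta/2$ we also have
$$\max_{\omega\in\mathcal A}\big|\|u_\omega\|^2-1\big|\le\epsilon,\qquad\|\hat\Sigma\|\le C,\qquad\text{where }\hat\Sigma=\frac1n\sum_iX(i)X(i)^T.$$

**Part 1.** For $\nu\notin\mathcal P$, (A.6) gives $\|\bar z^\nu\|\le\epsilon w_\nu\le\lambda w_\nu/4$. For $\omega\in\mathcal P$, Lemma 2.3 gives $\|\bar z^\omega\|\ge\eta(1-\epsilon)-\epsilon2^r\ge7\eta/8$.

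**Part 2.** Let $\hat c$ minimize $I_\lambda$ on $B$. Comparison with zero gives $J(\hat c)\le K/\lambda$. Define
$$\mathcal D=L(\hat c)-L(\tilde c)-\langle\nabla L(\tilde c),\hat c-\tilde c\rangle=\frac1n\sum_i\mathrm{KL}\big(P_{\tilde cX(i)}\,\|\,P_{\hat cX(i)}\big).$$
By (A.5) and (A.6), $\nabla_\omega L(\tilde c)$ is within $2\epsilon w_\omega$ of $-\lambda\zeta_\omega u_\omega$ for $\omega\in B$. Since $I_\lambda(\hat c)\le I_\lambda(\tilde c)$,
$$\mathcal D\le\lambda\Big[J(\tilde c)-\sum_{\omega\in B}\zeta_\omega a_\omega\|u_\omega\|^2\Big]+\lambda\Big[\sum_{\omega\in B}\zeta_\omega\langle u_\omega,\hat c^\omega\rangle-J(\hat c)\Big]+2\epsilon\big[J(\hat c)+J(\tilde c)\big].$$
The monotonicity of $J$ and (A.5) give
$$J(\tilde c)\le(1+\epsilon)J(a),\qquad\sum_{\omega\in B}\zeta_\omega a_\omega\|u_\omega\|^2\ge(1-\epsilon)J(a),\qquad\sum_{\omega\in B}\zeta_\omega\langle u_\omega,\hat c^\omega\rangle\le(1+\epsilon)J(\hat c).$$
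Therefore
$$\mathcal D\le\epsilon(\lambda+2)\big(J(\hat c)+2J(a)\big)\le9\epsilon K/\lambda=9\lambda^2/C_1.$$

Pinsker's inequality gives $|\mu^\nu(f)-\mu^\nu(f')|^2\le2\,\mathrm{KL}(P_f\|P_{f'})$. By Cauchy–Schwarz, for every $\nu$,
$$\|\hat z^\nu(\hat c)-\hat z^\nu(\tilde c)\|\le\big(2\|\hat\Sigma\|\mathcal D\big)^{1/2}\le\lambda/4,$$
provided $C_1$ is large enough. For $\nu\notin B$, Lemma 2.2 gives $m_\nu(a)=0$. Since $w_\nu\ge2$ and $\epsilon\le\lambda/8$, we conclude that $\|\hat z^\nu(\hat c)\|\le\epsilon w_\nu+\lambda/4\le\lambda w_\nu/4$. ∎

### A.4 Proof of Theorem 4.5

**(a)** We use the second moment method, as in Ingster et al. (2010) [18]. Fix $\lfloor K/2\rfloor$ disjoint pairs. Compare the model with $\mathcal P=\emptyset$ to the uniform mixture of the models with $\mathcal P=\{\omega\}$, where $\omega$ is one of these pairs and $\theta_\omega=\theta=2\eta$. Each has signal at least $2\eta/(1+4\eta)\ge\eta$.

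The likelihood ratio of the model $\{\omega\}$ to the empty model is
$$R_\omega=E_u\prod_i\big(1+Y^\omega(i)\tanh(\theta\langle u,X(i)\rangle)\big).$$
Under the empty model, $ER_\omega R_{\omega'}=1$ for $\omega\ne\omega'$.

For centered jointly Gaussian $A,A'$ with fixed variances, the derivative of $E[\tanh A\tanh A']$ in their covariance is $E[\tanh'A\tanh'A']\in[0,1]$. So this expectation is at most $|\operatorname{Cov}(A,A')|$ in absolute value. Put $s=n\theta^2\le\frac12\sqrt{p\log K}\le p/2$. With $u,u'$ independent,
$$ER_\omega^2\le Ee^{s|\langle u,u'\rangle|}\le2(1-s^2/p^2)^{-p/2}\le2e^{s^2/p}\le2K^{1/4}.$$
The $\chi^2$ divergence of the mixture is thus at most $2K^{1/4}/\lfloor K/2\rfloor$. For large $K$ the total variation distance is below $1/3$. Every estimator then fails with probability at least $1/3$ on one of these models.

**(b)** Let $\mathcal P$ consist of all main effects and the edges of a uniformly random perfect matching, all with scale $\theta\ge1$. The signal is at least $1/4$. As $\theta\to\infty$, the joint law of the matching and the data converges in total variation to the law in which each matched pair $\{k,l\}$ takes the almost surely unique maximizer of
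$$G_ky_k+G_ly_l+G_{kl}y_ky_l.$$
It suffices to show that every estimator fails with probability at least $1/2$ under this limit.

The value of $Y_k$ is determined by the signs of the six linear functions $G_k\pm G_l$, $G_k\pm G_{kl}$ and $G_l\pm G_{kl}$ of $X$. By Sauer's lemma, linear functions produce at most $(n+1)^p$ sign vectors on $X(1),\dots,X(n)$. So there are at most $(n+1)^{6p}$ possible columns $(Y_k(i))_{i\le n}$, and three nodes have the same column.

In any proposed matching, two of these three nodes are not partners. Exchanging them changes the matching and leaves the data unchanged. The joint law is invariant under relabeling of the nodes, so the two matchings have equal posterior probability. Hence no matching has posterior probability above $1/2$. ∎
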